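# How Nonlinear Must Relevance-Based Embeddings Be? Mazur's Problem Beyond Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A relevance-based embedding describes a query by its heavy-ranker scores on support items, and an item by its scores on support queries. Linear maps of these scores, that is, CUR approximations, recover every continuous ranker in $L_2$. Neural maps recover it uniformly. We ask how much nonlinearity is needed between these two guarantees. The linear uniform case is Mazur's problem from the Scottish Book, which Enflo answered negatively. We prove a much stronger failure: for every $p>2$ and every $k$, there are rankers for which polynomial maps of degree $k$, with unlimited support, are essentially no better in $L_p$ than predicting zero. In the uniform norm, the same holds for arbitrary activations applied to individual scores. For rankers of smoothness $s$ on $d$-dimensional spaces, we show that CUR is universal in $L_p$ exactly when the Sobolev space $H^s$ embeds in $L_p$. This includes an explicit counterexample to Mazur's problem at the critical Hölder exponent $1/2$. When the embedding fails, a neural correction to CUR needs dimension of order $\varepsilon^{-d/s}$ in the worst case, as much as a dual encoder used alone.

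## 1. Introduction

Retrieval systems score an item $i\in I$ for a query $q\in Q$ with an expensive function $R(i,q)$. To search a large collection, they replace $R$ by an inner product of separately computed vectors. Yadav et al. (2022) obtain such vectors from the ranker itself. They fix support sets $S_I$, $S_Q$ and use the CUR approximation, which is bilinear in the score vectors $R(i,S_Q)$ and $R(S_I,q)$.

Shevkunov, Ploskonosov and Prokhorenkova (2026) extend this to *relevance-based embeddings* (RBE):
$$\tilde R(i,q)=\big\langle f_I(R(i,S_Q)),\,f_Q(R(S_I,q))\big\rangle. \tag{1}$$
They prove that regularized CUR converges in $L_2$, and that neural towers $f_I,f_Q$ approximate every continuous $R$ uniformly. The second proof uses the Stone–Weierstrass theorem and produces polynomial towers of uncontrolled degree. Their implementation adds a small neural correction to CUR.

These results leave open what the nonlinearity is needed for. Would quadratic towers give uniform approximation? Would some degree $k(\varepsilon)$ give error $\varepsilon$ for all rankers bounded by one? Is it enough to apply an activation to each score? Can a large support set compensate for a small neural part? We answer all four questions negatively, with no restriction on the size or choice of the support sets.

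First, we find an abrupt change at $p=2$. The worst-case relative error is zero in $L_2$, already for linear towers. In every $L_p$ with $p>2$ it equals one for towers of any fixed degree.

Second, we determine exactly how much smoothness rescues CUR, including the critical exponents. For less smooth rankers, we find the optimal order of the dimension of the neural correction.

## 2. Related Work

**Mazur's problem** (Problem 153 in Mauldin, 2015) asks whether every continuous function on $[0,1]^2$ is a uniform limit of sums $\sum_t c_tR(i,q_t)R(i_t,q)$. These sums are precisely the CUR approximations with an arbitrary middle matrix. Grothendieck (1955) showed that the question is equivalent to the approximation problem for Banach spaces, and Enflo (1973) gave a counterexample. Thus, the need for *some* nonlinearity in (1) is classical. Temlyakov (2026) recalls this history and studies sparse approximation by such sums.

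Davie (1973) simplified Enflo's construction and obtained **matrices with square zero and nonzero trace**, as well as subspaces of $\ell_p$, $p>2$, without the approximation property; see Lindenstrauss and Tzafriri (1977, §2.d). We use the Enflo–Davie idea of passing a trace along blocks of growing dimension. Davie's random estimates lose a logarithmic factor, so they lead to Hölder exponents below $1/2$. We remove this loss using quadratic phases, a familiar source of incoherent bases (Alltop, 1980). Isolating the linear part of a polynomial by homogeneity is also standard (e.g., Milne, 1972). By itself, it gives only a lower bound that vanishes as the degree grows.

Among **upper bounds for cross approximation**, Osinsky and Zamarashkin (2018) bound the uniform CUR error by $O(n)$ times the best rank-$n$ error. Ullrich (2026) strengthens this using Hilbert numbers. Gilles (2026) proves that pivoted LU has error $O(n^{1/2-s})$ for kernels of smoothness $s>1/2$ on a square. We therefore regard the borderline $s=d/2$ for linear uniform approximation as essentially known, apart from the endpoint. Our endpoint example shows that the condition $s>1/2$ cannot be weakened to $s\ge1/2$ for any pivoting rule.

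The closest work is that of Shevkunov et al. (2026), whose Theorems 3.1 and 3.2 are the two guarantees described above. To our knowledge, the maximal failure of polynomial and additive towers, the exact $L_p$ threshold with its endpoints, and the dimension bound for corrections to CUR are new.

## 3. Embeddings with Restricted Towers

### 3.1. Preliminaries

Let $I,Q$ be compact metric spaces with Borel probability measures, and let $R\in C(I\times Q)$ be real-valued. We write $\|\cdot\|_p$ for the $L_p$ norm of the product measure, $\|\cdot\|_\infty$ for the supremum norm, and $p'$ for the conjugate exponent.

We consider three types $\tau$ of item features:

- **Linear:** $\mathcal A_{\rm lin}$ is the span of the scores $R(\cdot,q)$, $q\in Q$.
- **Degree $k\ge1$:** $\mathcal A_k$ consists of all polynomials of total degree at most $k$ in finitely many scores.
- **Additive:** $\mathcal A_{\rm add}$ is the span of the functions $\varphi(R(\cdot,q))$ with $\varphi\in C(\mathbb R)$ and $q\in Q$.

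The query features $\mathcal B_\tau$ are defined symmetrically. A *model of type $\tau$* is a finite sum of products $u(i)v(q)$ with $u\in\mathcal A_\tau$ and $v\in\mathcal B_\tau$. These are the functions (1) with towers of that type, any support sets, and any embedding dimension.

We also allow a *correction of dimension $D$*: a function $L=\sum_{t=1}^Du_t(i)v_t(q)$ with arbitrary continuous factors. Define
$$E_p(R;\tau,D)=\inf\|R-F-L\|_p,$$
where $F$ ranges over the models of type $\tau$ and $L$ over the corrections of dimension $D$. Theorem 3.1 of Shevkunov et al. implies $E_2(R;{\rm lin},0)=0$.

When discussing smoothness, we take $I=Q=[0,1]^d$ with Lebesgue measure. Consider continuous functions on $\mathbb R^{2d}$ that are bounded by one and whose differences of order $\lfloor s\rfloor+1$ with any step $z$ are bounded by $|z|^s$. Their restrictions to $I\times Q$ form the Hölder–Zygmund ball $\mathcal C^s$. For noninteger $s$, this is ordinary Hölder smoothness.

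### 3.2. CUR Approximation

Our first result says when no nonlinearity is needed (see Appendix A.3 for the proof).

**Theorem 3.1.** *Let $s>0$, $d\ge1$ and $2<p\le\infty$. Then $E_p(R;{\rm lin},0)=0$ for all $R\in\mathcal C^s$ if and only if*
$$s\ge d\Big(\frac12-\frac1p\Big)\ \text{ when }p<\infty,\qquad s>\frac d2\ \text{ when }p=\infty. \tag{2}$$
*Moreover, there is a Hölder-$\frac12$ function $K$ on $[0,1]^2$ such that*
$$\int_0^1K(i,z)K(z,q)\,dz=0\ \text{ for all }i,q,\qquad \int_0^1K(z,z)\,dz=1.$$

Condition (2) is exactly the condition for $H^s([0,1]^d)\subset L_p$. For example, CUR can fail uniformly for continuously differentiable rankers once $d\ge3$. Every CUR approximation of the kernel $K$ has zero integral along the diagonal, so its uniform error is at least one.

### 3.3. Polynomial and Additive Embeddings

Our main result concerns nonlinear towers (the proof is in Appendix A.4).

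**Theorem 3.2.** *Let $D\ge0$ and $\varepsilon>0$.*

*(a) For every $2<p\le\infty$ and $k\ge1$, there are spaces $I,Q$ and a continuous $R$ with $\|R\|_p=1$ and $E_p(R;k,D)\ge1-\varepsilon$. For $p=\infty$, one can take $I=Q=[0,1]$.*

*(b) There are spaces $I,Q$ and a continuous $R$ with $\|R\|_\infty=1$ and $E_\infty(R;{\rm add},D)\ge1-\varepsilon$.*

The constant one is optimal, since the zero model attains it. For $p=\infty$, duality gives a statistical interpretation. There are two distributions on item-query pairs, with mean relevance at least $1-2\varepsilon$ and at most $-1+2\varepsilon$, on which *every* model of the given type has the same mean prediction.

The ranker in (a) is a small perturbation of the dot product $\langle x,y\rangle$ in high dimension. The perturbation forces any bounded polynomial model to have almost no mixed derivative $\frac1n\sum_a\partial_{x_a}\partial_{y_a}$, whereas this derivative equals one for the dot product.

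As a consequence, the Stone–Weierstrass argument for RBE admits no rate at all (Appendix A.5).

**Corollary 3.3.** *For every positive sequence $\varepsilon_k\to0$, there is $R\in C([0,1]^2)$ with $E_\infty(R;k,k)\ge\varepsilon_k$ for all $k\ge1$.*

### 3.4. Size of the Neural Correction

The implementation of Shevkunov et al. (2026, Appendix D) adds an item bias and an inner product of two perceptron outputs to CUR. In our terms, it is a linear model with a correction. The next theorem shows how large the correction must be (Appendix A.6).

**Theorem 3.4.** *Let $s>0$, $d\ge1$, $2<p\le\infty$ and $k\ge1$, and suppose that (2) fails. There are $c,C>0$, depending only on these parameters, such that for all $D\ge0$,*
$$c\,(D+1)^{-s/d}\le\sup_{R\in\mathcal C^s}E_p(R;k,D)\le C\,(D+1)^{-s/d}.$$
*The upper bound is achieved by the correction alone.*

So there is no intermediate regime. Under (2), CUR with enough support makes the correction unnecessary. Otherwise, it improves the worst-case error of a $D$-dimensional dual encoder by at most a constant factor.

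## 4. Conclusion & Future Research

The $L_2$ guarantee for CUR extends to no larger exponent without further assumptions, and towers of bounded degree do not repair this. For smooth rankers, a Sobolev embedding decides whether the neural part is unnecessary or must do essentially all the work.

**Limitations and directions for future research.** Our lower bounds are worst-case statements about infinite spaces. On a finite collection, CUR with full support is exact. Our positive result allows any middle matrix and does not bound the number of ranker calls.

We do not know whether sums of arbitrary functions of two scores, or of any fixed number of scores, are universal. The best degree for a prescribed error on $\mathcal C^s$ also remains open when (2) fails.

## References

- Alltop, W. O. Complex sequences with low periodic correlations. *IEEE Trans. Inform. Theory* 26, 1980.
- Daubechies, I. Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41, 1988.
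- Davie, A. M. The approximation problem for Banach spaces. *Bull. London Math. Soc.* 5, 1973.
- Enflo, P. A counterexample to the approximation problem in Banach spaces. *Acta Math.* 130, 1973.
- Gilles, M. A. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.
- Grothendieck, A. Produits tensoriels topologiques et espaces nucléaires. *Mem. Amer. Math. Soc.* 16, 1955.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Lindenstrauss, J. and Tzafriri, L. *Classical Banach Spaces I*. Springer, 1977.
- Mauldin, R. D. (ed.) *The Scottish Book*, 2nd ed. Birkhäuser, 2015.
- Maurey, B. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- Milne, H. Banach space properties of uniform algebras. *Bull. London Math. Soc.* 4, 1972.
- Osinsky, A. and Zamarashkin, N. Pseudo-skeleton approximations with better accuracy estimates. *Linear Algebra Appl.* 537, 2018.
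- Shevkunov, K., Ploskonosov, A., and Prokhorenkova, L. Relevance-based embeddings: Lightweight candidate retrieval via heavy-ranker calls. *ICML*, 2026. arXiv:2607.03515.
- Temlyakov, V. Sampling recovery on classes defined by integral operators and sparse approximation with adaptive dictionaries. arXiv:2601.08561, 2026.
- Timan, A. F. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
- Ullrich, M. Skeleton approximation in the Chebyshev norm and Hilbert numbers. arXiv:2612.08098, 2026.
- Yadav, N., Monath, N., Angell, R., Zaheer, M., and McCallum, A. Efficient nearest neighbor search for cross-encoder models using matrix factorization. *EMNLP*, 2022.

## A. Theoretical Analysis

Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,s,p,k$ and on the parameter $\kappa$ introduced below.

### A.1. A Kernel with Square Zero and Trace One

Put $r=2^d$, $B=r+1$ and $n_j=2r^j$ for $j\ge0$.

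**Claim 1.** *There are real matrices $h_j$ of size $Bn_j\times n_j$ and $g_j$ of size $Bn_j\times n_{j+1}$ such that $[\,h_j\ g_j\,]$ has orthonormal columns and all entries of*
$$r^{-1}g_jg_j^T-h_jh_j^T\qquad\text{and}\qquad g_jh_{j+1}^T$$
*are $O(n_j^{-1/2})$.*

*Proof.* It suffices to construct complex matrices of half the size and then replace each entry by its real $2\times2$ representation.

Let $N=r^j$ and $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. For integers $a$ and $c\ne0$, expanding the square gives
$$\Big|\sum_{z\in\mathbb Z_N}\chi\Big(\frac{cz^2+az}{N}\Big)\Big|^2\le N\cdot\#\{w\in\mathbb Z_N:2cw=0\}\le2|c|N. \tag{3}$$
For $b=B+1,\dots,2B$, define the unitary matrix
$$U_b[a,z]=N^{-1/2}\chi\big((bz^2+az)/N\big),\qquad 0\le a,z<N.$$
For $l=0,\dots,r$, let $V_l$ be the vertical stack of the $B$ blocks $B^{-1/2}\chi(lb/B)U_b$. Orthogonality of characters gives $V_l^*V_{l'}=\delta_{ll'}\mathrm{Id}$. Set $h_j=V_0$. For $0\le l<r$, let column $rz+l$ of $g_j$ be column $z$ of $V_{l+1}$.

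Every $V_lV_l^*$ has diagonal blocks $\mathrm{Id}/B$, and its other entries are $O(N^{-1/2})$ by (3). The diagonal blocks cancel in $r^{-1}g_jg_j^*-h_jh_j^*$, which proves the first bound.

Now consider the entry of $g_jh_{j+1}^*$ indexed by $(b,a),(b',a')$, and split the sum over the columns $rz+l$ according to $l$. Each of the $r$ parts is $O(1/N)$ times a sum of the form (3) with $c=b-rb'$. This $c$ is bounded, and it is nonzero because $rb'>2B\ge b$. ∎

**Wavelets.** Fix $0\le\kappa<1/2$, and put $s=d(1/2-\kappa)$ and $m=\lfloor s\rfloor+1$. There is a compactly supported $C^m$ function $\Psi$ on $\mathbb R^d$ for which the functions $2^{jd/2}\Psi(2^j\cdot-a)$, $j\in\mathbb Z$, $a\in\mathbb Z^d$, are orthonormal: take a tensor power of a wavelet of Daubechies (1988).

Keeping well-separated translates and shifting the scale index by a constant, we obtain vectors $\psi_j$ of $Bn_j$ functions supported in $(0,1)^d$ with the following properties:

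- The components of all the $\psi_j$ together are orthonormal.
- The components of one $\psi_j$ have disjoint supports of measure $O(1/n_j)$.
- Their derivatives of order $l\le m$ are $O(n_j^{1/2}2^{jl})$.

**The measure.** Fix $J\ge0$. If $\kappa=0$, let $\mu$ be Lebesgue measure carried to the diagonal $\{i=q\}$. If $\kappa>0$, let $\mu$ be the signed measure with density
$$M(i,q)=\sum_{j\ge J}n_j^{-\kappa}\langle\psi_j(i),\psi_j(q)\rangle.$$
The $j$th term is $O(n_j^{1-\kappa})$ and is supported on a set of measure $O(1/n_j)$. Hence the series converges in $L_1$, and
$$\|M\|_{p'}\lesssim n_J^{1/p-\kappa}\qquad\text{whenever }\kappa>1/p. \tag{4}$$
In both cases, $\int\psi_j(i)\psi_l(q)^Td\mu=\delta_{jl}n_j^{-\kappa}\mathrm{Id}$ for $j,l\ge J$.

**Claim 2.** *Let $n=n_J$. There are continuous functions $K:\mathbb R^{2d}\to\mathbb R$ and $e:\mathbb R^d\to\mathbb R^n$, vanishing outside the open unit cubes, such that for all $i_1,q_1$:*

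1. *$\int K\,d\mu=1$ and $\int K(i,q_1)K(i_1,q)\,d\mu=0$.*
2. *$\int e(i)e(q)^Td\mu=\mathrm{Id}/n$ and $\int e(i)K(i_1,q)\,d\mu=\int K(i,q_1)e(q)\,d\mu=0$.*
3. *$|K(i,q)-\langle e(i),e(q)\rangle|\lesssim n^{\kappa-1/2}$ and $|e(i)|\lesssim n^{\kappa/2}$. Each $e(i)$ is a multiple of one of $Bn$ fixed unit vectors.*
4. *For $J=0$, a positive multiple of $K$ satisfies the inequalities defining $\mathcal C^s$.*

*Proof.* Define
$$e_j=n_j^{(\kappa-1)/2}h_j^T\psi_j,\qquad f_j=r^{-1/2}n_j^{(\kappa-1)/2}g_j^T\psi_j,\qquad e=e_J.$$
At any point, $\psi_j$ has at most one nonzero component. So $|e_j|,|f_j|\lesssim n_j^{\kappa/2}$, and $e(i)$ is a multiple of a row of $h_J$. For $j\ge J$,
$$\int e_j(i)e_j(q)^Td\mu=\frac{\mathrm{Id}}{n_j},\qquad\int f_j(i)f_j(q)^Td\mu=\frac{\mathrm{Id}}{n_{j+1}}, \tag{5}$$
while the corresponding integral for two different members of the list $e_J,f_J,e_{J+1},f_{J+1},\dots$ vanishes.

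For $T\ge J$, put
$$K_T(i,q)=\sum_{j=J}^{T-1}\big\langle f_j(i)+e_{j+1}(i),\,f_j(q)-e_{j+1}(q)\big\rangle+\langle f_T(i),f_T(q)\rangle.$$
Regrouping gives $K_T=\langle e(i),e(q)\rangle+\sum_{j=J}^TW_j+\sum_{j=J}^{T-1}X_j$, where
$$W_j=\langle f_j(i),f_j(q)\rangle-\langle e_j(i),e_j(q)\rangle,\qquad X_j=\langle e_{j+1}(i),f_j(q)\rangle-\langle f_j(i),e_{j+1}(q)\rangle.$$
By Claim 1, the derivatives of $W_j$ and $X_j$ of order $0\le l\le m$ are $O(n_j^{\kappa-1/2}2^{jl})=O(2^{j(l-s)})$. Thus $K_T$ converges uniformly to a function $K$ satisfying property 3. For $J=0$, the $m$th differences of $K$ with step $z$ are bounded by a constant times
$$\sum_{j\ge0}2^{-js}\min\{1,(2^j|z|)^m\}\lesssim|z|^s,$$
which is property 4.

By (5), $\int(f_j+e_{j+1})(i)\,(f_l-e_{l+1})(q)^Td\mu=0$ for all $j,l\ge J$. Therefore $\int K_T\,d\mu=1$ and
$$\int K_T(i,q_1)K_T(i_1,q)\,d\mu=\frac{\langle f_T(i_1),f_T(q_1)\rangle}{n_{T+1}}=O(n_T^{\kappa-1}).$$
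The definition of $K_T$ does not involve $e_J$, so property 2 holds for $K_T$. Letting $T\to\infty$ gives properties 1 and 2. ∎

### A.2. The Effect of a Correction

Fix $2<p\le\infty$. By the Hahn–Banach theorem, for every $R$ and $\tau$ there is a linear functional $\Lambda$ on $C(I\times Q)$ such that $\Lambda(R)=E_p(R;\tau,0)$ and
$$|\Lambda(G)|\le\|G\|_p\ \text{ for all }G,\qquad\Lambda(F)=0\ \text{ for all models of type }\tau. \tag{6}$$

Call finite measures $\alpha$ on $I$ and $\beta$ on $Q$ *admissible* for $\Lambda$ if two conditions hold:

- $\|G\|_{L_2(\alpha\times\beta)}\le\|G\|_p$ for all continuous $G$.
- The form $(u,v)\mapsto\Lambda(u\otimes v)$ extends to a bounded form on $L_2(\alpha)\times L_2(\beta)$.

Let $\Gamma_D$ be the supremum of $|\Lambda(L)|$ over tensors $L$ of rank at most $D$ with $\|L\|_{L_2(\alpha\times\beta)}\le1$. By the singular value decomposition, $\Gamma_D$ is at most $\sqrt D$ times the norm of the form.

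**Claim 3.** *If (6) holds and $\alpha,\beta$ are admissible, then $|\Lambda(R)|\le(1+2\Gamma_D)\,E_p(R;\tau,D)$.*

*Proof.* Let $G=R-F-L$, so that $\Lambda(R)=\Lambda(G)+\Lambda(L)$. Let $P,P'$ be the orthogonal projections onto the closures of $\mathcal A_\tau$ in $L_2(\alpha)$ and of $\mathcal B_\tau$ in $L_2(\beta)$. Write
$$L=((1-P)\otimes1)L+(P\otimes(1-P'))L+(P\otimes P')L.$$
By continuity, $\Lambda$ vanishes on the last term. The first two terms have rank at most $D$. All sections of $R-F$ lie in $\mathcal A_\tau$ or $\mathcal B_\tau$, respectively, so these two terms do not change when $L$ is replaced by $-G$. Each therefore has $L_2(\alpha\times\beta)$ norm at most $\|G\|_p$. ∎

The next claim is a change of density in the spirit of Maurey (1974).

**Claim 4.** *If (6) holds, there are admissible measures for which the form has norm at most $3$. For $p<\infty$, they also satisfy $\Gamma_D=o(D^{1/2-1/p})$.*

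*Proof.* For $p=\infty$, $\Lambda$ is a signed measure of total variation at most one. Take the marginals of $|\Lambda|$ and apply the Cauchy–Schwarz inequality.

For $p<\infty$, $\Lambda$ has a density $M$ with $\|M\|_{p'}\le1$. Write $di,dq$ for the given probability measures, and set
$$a(i)=\tfrac12\Big(1+\int|M|^{p'}dq\Big),\qquad b(q)=\tfrac12\Big(1+\int|M|^{p'}di\Big),\qquad w=\frac{|M|^{p'}}{ab}.$$
Take $d\alpha=a^{1-2/p}di$ and $d\beta=b^{1-2/p}dq$. Since $\iint ab\le1$, Hölder's inequality gives the first admissibility condition.

The maps $u\mapsto ua^{-1/p}$ and $v\mapsto vb^{-1/p}$ are isometries onto $L_2(a\,di)$ and $L_2(b\,dq)$. In these spaces, the form has kernel $\operatorname{sgn}(M)w^{1/p'}$. Split this kernel at a level $T>0$.

On $\{w>T\}$, its modulus is at most $T^{-1/p}w$. Since $\int wb\,dq\le2$ and $\int wa\,di\le2$, Schur's test bounds the operator norm of this part by $2T^{-1/p}$.

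The other part has squared Hilbert–Schmidt norm
$$\iint_{w\le T}w^{1-2/p}|M|^{p'}\,di\,dq.$$
This is at most $T^{1-2/p}$, and it is $o(T^{1-2/p})$ as $T\to\infty$ by dominated convergence.

Taking $T=1$ bounds the norm of the form by $3$. Taking $T=\lambda D$ gives $\limsup_D\Gamma_D/D^{1/2-1/p}\le2\lambda^{-1/p}$ for every $\lambda>0$. ∎

**Claim 5.** *Let $H$ be an $N\times N$ Hadamard matrix. Define $R^H((a,i),(b,q))=H_{ab}R(i,q)$ on $N$ equally weighted copies of $I$ and of $Q$. Then*
$$E_p(R^H;\tau,D)\ge\frac{E_p(R;\tau,0)}{1+6\sqrt{D/N}}.$$

*Proof.* Take $\Lambda$ as in (6) with $\Lambda(R)=E_p(R;\tau,0)$, and take $\alpha,\beta$ from Claim 4. Put
$$\Lambda^H(G)=N^{-2}\sum_{a,b}H_{ab}\Lambda(G_{ab}),$$
where $G_{ab}$ is the restriction of $G$ to block $(a,b)$. A feature of $R^H$ restricts on each copy to a feature of $R$ of the same type. Together with Jensen's inequality, this shows that $\Lambda^H$ satisfies (6). Also, $\Lambda^H(R^H)=\Lambda(R)$.

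The products of $\alpha,\beta$ with the uniform measure on the copies are admissible for $\Lambda^H$. The new form is a tensor product and has norm at most $3\|H\|_{\rm op}/N=3/\sqrt N$. Apply Claim 3. ∎

### A.3. Proof of Theorem 3.1

By the multivariate Jackson theorem (Timan, 1963), every $R\in\mathcal C^s$ is uniformly within $O((l+1)^{-s})$ of a polynomial of degree at most $l$ in each coordinate. Such a polynomial is a correction of dimension $(l+1)^d$. Hence, over corrections of dimension $D$,
$$\inf_L\|R-L\|_\infty\lesssim(D+1)^{-s/d}. \tag{7}$$
Claims 3 and 4 give $E_p(R;{\rm lin},0)\lesssim(1+2\Gamma_D)D^{-s/d}$. Here $\Gamma_D\le3\sqrt D$ for $p=\infty$, and $\Gamma_D=o(D^{1/2-1/p})$ otherwise. Under (2), the bound tends to zero.

If (2) fails, apply Claim 2 with $J=0$ and $\kappa=1/2-s/d$. Either $\kappa>1/p$, or $\kappa=0$ and $p=\infty$. In both cases, integration against $\mu$ is bounded for $\|\cdot\|_p$. It vanishes on all linear models of $K$ and equals one on $K$, so $E_p(K;{\rm lin},0)>0$. The case $d=1$, $\kappa=0$ gives the last assertion. ∎

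### A.4. Proof of Theorem 3.2

By Claim 5 with $N$ a large power of two, it suffices to treat $D=0$. The choice $I=Q=[0,1]$ is handled in Step 6.

**Step 1: the ranker.** Fix $\kappa\in(1/p,1/2)$ and apply Claim 2 with $d=1$. All asymptotics refer to $n=n_J\to\infty$. Let $w_1,\dots,w_{Bn}$ be the unit vectors from property 3, and put
$$\Omega=\Big\{x\in\mathbb R^n:\ |x|\le1+n^{-1/4},\ \ \max_l|\langle x,w_l\rangle|\le2\sqrt{(\log n)/n}\Big\}.$$
Under $\mathcal N(0,\mathrm{Id}/n)$, this set has probability $1-o(1)$, by Chebyshev's inequality and a Gaussian union bound. Define
$$(\eta,\delta)=(1,1)\ \text{ if }p=\infty,\qquad(\eta,\delta)=\big(n^{-1/2},\,n^{-\kappa/2}/\log n\big)\ \text{ if }p<\infty.$$
Take
$$I=Q=\Omega\times\{0,\delta/k,2\delta/k,\dots,\delta\}\times[0,1].$$
The first factor carries the conditioned Gaussian measure and the last carries Lebesgue measure. In the middle factor, each nonzero point has mass $1/\log n$, and zero has the remaining mass. Set
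$$R\big((x,t,i),(y,t',q)\big)=\langle x+te(i),\,y-t'e(q)\rangle+tt'K(i,q).$$
By property 3 and the definition of $\Omega$,
$$|R-\langle x,y\rangle|\lesssim\delta n^{\kappa/2}\sqrt{(\log n)/n}+\delta^2n^{\kappa-1/2}=o(\eta).$$
Let $\xi$ be a standard normal variable, and put $\gamma_p=\|\xi\|_p$ for $p<\infty$ and $\gamma_\infty=1$. For independent $x,y\sim\mathcal N(0,\mathrm{Id}/n)$, the variable $\sqrt n\langle x,y\rangle$ has the law of $|y|\xi$ with $\xi$ independent of $y$. For $p=\infty$ we use the Cauchy–Schwarz inequality on $\Omega$ instead. In both cases,
$$\|R\|_p\le(\gamma_p+o(1))\,\eta.$$

Let $F$ be a model of degree $k$ and let $G=R-F$. We may assume $\|G\|_p\le\|R\|_p$. We will show, uniformly in such $F$, that
$$\|G\|_p\ge(\gamma_p-o(1))\,\eta. \tag{8}$$
Normalizing $R$ then proves the lower bound in (a).

**Step 2: a differential identity.** Fix an expression for $F$ in terms of scores. It represents $G$ as a polynomial of degree at most $k$ in $(x,t)$ and at most $k$ in $(y,t')$, with coefficients depending on $(i,q)$. A subscript $0$ will mean evaluation at $t=t'=0$. Note that $G_0$ depends only on $(x,y)$. Put $\Delta=n^{-1}\sum_a\partial_{x_a}\partial_{y_a}$. We claim that
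$$\Delta G_0(x,y)+\int(\partial_t\partial_{t'}G)_0\,d\mu(i,q)=1. \tag{9}$$

For $R$ in place of $G$, the left side equals $1+\int(K-\langle e(i),e(q)\rangle)\,d\mu=1$. So it suffices to show that it vanishes for a product $uv$ of an item feature and a query feature. The chain rule gives
$$(\partial_tu)_0=\langle\nabla u_0(x),e(i)\rangle+\sum_a\lambda_a(x)K(i,q_a),$$
$$(\partial_{t'}v)_0=-\langle\nabla v_0(y),e(q)\rangle+\sum_b\lambda'_b(y)K(i_b,q).$$
Here $q_a,i_b$ are the last coordinates of the support elements, and the coefficients $\lambda_a,\lambda'_b$ do not depend on $i,q$. By properties 1 and 2, the integral of the product of these expressions is $-n^{-1}\langle\nabla u_0,\nabla v_0\rangle=-\Delta(u_0v_0)$. This proves (9).

**Step 3: the integral in (9) is small.** Lagrange interpolation gives constants $c_0,\dots,c_k$ such that
$$P'(0)=\sum_{a=0}^kc_aP(a/k)\qquad\text{for all polynomials }P\text{ of degree at most }k. \tag{10}$$
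So $(\partial_t\partial_{t'}G)_0$ is $\delta^{-2}$ times a fixed linear combination of the values of $G$ on the grid of pairs $(t,t')$. Apply Hölder's inequality and (4) in $(i,q)$, and then take the norm in $(x,y)$:
$$\|\Delta G_0-1\|_{L_p(\Omega^2)}\lesssim\delta^{-2}n^{1/p-\kappa}(\log n)^{2/p}\|G\|_p=o(1). \tag{11}$$
Indeed, the bound is $O(n^{-\kappa})$ for $p=\infty$ and $O(n^{1/p-1/2}\log^3n)$ otherwise. The slice $t=t'=0$ has mass $1-o(1)$, so we also have
$$\|G_0\|_{L_p(\Omega^2)}\le(1+o(1))\|G\|_p. \tag{12}$$

To remove the restriction to $\Omega$, we use hypercontractivity. For $2\le l<\infty$, a polynomial $P$ of degree at most $2k$ in any Gaussian vector satisfies $\|P\|_{2l}\le C_{k,l}\|P\|_l$, regardless of the dimension (Janson, 1997, Chapter 5). For an event $A$, Hölder's inequality then gives $\|P1_{A^c}\|_l\le C_{k,l}\Pr(A^c)^{1/(2l)}\|P\|_l$. Consequently,
$$\|P\|_l\le(1+o(1))\|P1_A\|_l\qquad\text{if }\Pr(A)=1-o(1). \tag{13}$$

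**Step 4: the case $p=\infty$.** For $\rho\in[-1,1]$, let $\mathbb E_\rho$ refer to jointly Gaussian $x,y$ with marginals $\mathcal N(0,\mathrm{Id}/n)$ and cross-covariance $\rho\,\mathrm{Id}/n$. The event $x,y\in\Omega$ has probability $1-o(1)$ uniformly in $\rho$. By (11)–(13) with $l=2$,
$$\mathbb E_\rho\Delta G_0=1+o(1),\qquad|\mathbb E_\rho G_0|\le(1+o(1))\|G\|_\infty.$$
The Gaussian interpolation formula states that $\frac{d}{d\rho}\mathbb E_\rho G_0=\mathbb E_\rho\Delta G_0$. Hence $\mathbb E_1G_0-\mathbb E_{-1}G_0=2+o(1)$, which proves (8).

**Step 5: the case $p<\infty$.** Now let $x,y$ be independent $\mathcal N(0,\mathrm{Id}/n)$ vectors, and let $Z=\sqrt n\langle x,y\rangle$. By (13) with $l=p$, the bounds (11) and (12) hold for their unrestricted law.

Fix $\omega\in C_c^\infty(\mathbb R)$. The Gaussian adjoint of $\partial_{x_a}$ is $nx_a-\partial_{x_a}$. Integrating by parts in $x_a$ and $y_a$ gives
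$$\mathbb E[\omega(Z)\Delta G_0]=\sqrt n\;\mathbb E\Big[G_0\cdot\Big(Z\omega(Z)+(1-|x|^2-|y|^2)\,\omega'(Z)+\frac{Z\omega''(Z)}n\Big)\Big].$$
Put $Y=\xi\omega(\xi)-\omega'(\xi)$. The $L_{p'}$ norm of the factor multiplying $G_0$ tends to $\|Y\|_{p'}$. By (11), the left side tends to $\mathbb E\,\omega(\xi)$, which equals $\mathbb E[\xi Y]$ by another integration by parts. Hölder's inequality and (12) yield
$$\sqrt n\,\|G\|_p\ge\frac{\mathbb E[\xi Y]}{\|Y\|_{p'}}-o(1).$$

The functions $Y$ are dense among the mean-zero functions of $\xi$ in $L_{p'}$. Indeed, $Y\phi=-(\omega\phi)'$ for the normal density $\phi$. So any element of $L_p$ annihilating all such $Y$ has zero distributional derivative and is constant.

Taking $Y$ close to $\operatorname{sgn}(\xi)|\xi|^{p-1}$ makes the ratio arbitrarily close to $\gamma_p$. This proves (8).

**Step 6: passing to $[0,1]$.** Let $p=\infty$. Every compact metric space is a continuous image of the Cantor set. Pulling $R$ back along such maps preserves both $\|R\|_\infty$ and $E_\infty(R;k,0)$. Apply Claim 5 after this pullback. The resulting spaces are again homeomorphic to the Cantor set in $[0,1]$.

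Extend the ranker to $[0,1]^2$ by linear interpolation across the gaps in each variable. This preserves continuity and the supremum norm. On the Cantor set, each new score is a convex combination of old scores. Hence models and corrections restrict to models and corrections of the same degree and dimension, and the lower bound persists. This completes (a).

**Step 7: additive towers.** By (a) with $k=1$ and (6), there are a ranker $R_0$ on some $I_0\times Q_0$ with $\|R_0\|_\infty=1$ and a signed measure $\nu$ of total variation at most one such that
$$\int R_0\,d\nu\ge1-\varepsilon,\qquad\int R_0(i,q_1)R_0(i_1,q)\,d\nu=0\ \text{ for all }i_1,q_1.$$
Choose an even, continuous, $2\pi$-periodic function $W$ with $\|W\|_\infty=1$ and
$$\widehat W:=\frac1{2\pi}\int_0^{2\pi}W(\theta)\cos\theta\,d\theta\ge(1-\varepsilon)\frac2\pi.$$
Attach an angle and a sign to every item and every query, and define
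$$R\big((i,\theta,\sigma),(q,\theta',\sigma')\big)=W\big(\theta+\theta'+\sigma\sigma'\arccos R_0(i,q)\big).$$
Let $\Lambda(G)=\frac\pi2\int\mathbb E[G\cos(\theta+\theta')]\,d\nu$, where the angles and signs are independent and uniform. Then $|\Lambda(G)|\le\|G\|_\infty$ and
$$\Lambda(R)=\frac\pi2\,\widehat W\int R_0\,d\nu\ge(1-\varepsilon)^2.$$

Any continuous function of one item score has the form $u=\Phi(\theta\pm\sigma\arccos R_0(i,q_1))$ with $\Phi$ periodic. Shifting $\theta$ and averaging over $\sigma$ shows that $\mathbb E[u\cos\theta]$ and $\mathbb E[u\sin\theta]$ are constant multiples of $R_0(i,q_1)$. The same holds on the query side.

Expanding $\cos(\theta+\theta')$, we conclude that $\Lambda$ vanishes on all additive models. So $E_\infty(R;{\rm add},0)\ge(1-\varepsilon)^2$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

### A.5. Proof of Corollary 3.3

Step 6 provides rankers $R_k$ on Cantor sets with $\|R_k\|_\infty=1$ and $E_\infty(R_k;k,k)\ge1/2$. Place the $k$th Cantor set in $[4^{-k},2\cdot4^{-k}]$, and let $X$ be the union of these sets with $\{0,1\}$.

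On $X^2$, define $R=2\varepsilon_kR_k$ when both arguments lie in the $k$th set, and $R=0$ otherwise. This function is continuous because $\varepsilon_k\to0$. Extend it by interpolation as in Step 6. On the $k$th set, every score of $R$ is a linear combination of scores of $R_k$. Restricting to that set gives $E_\infty(R;k,k)\ge\varepsilon_k$. ∎

### A.6. Proof of Theorem 3.4

The upper bound is (7). For the lower bound, take $K$ and $\mu$ as in the second part of Appendix A.3. On $k+1$ equally weighted copies of the cube, define
$$R_1((a,i),(b,q))=\frac ak\cdot\frac bk\,K(i,q),\qquad 0\le a,b\le k.$$
With the constants from (10), the functional $G\mapsto\sum_{a,b}c_ac_b\int G_{ab}\,d\mu$ is bounded for $\|\cdot\|_p$ and equals one on $R_1$.

A product of monomials of degrees $l,l'\le k$ in the item and query scores has the form $(a/k)^l(b/k)^{l'}u(i)v(q)$. By (10), the functional vanishes on it unless $l=l'=1$. In that case it vanishes by property 1 of Claim 2. Hence $E_p(R_1;k,0)\gtrsim1$.

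Choose a power of two $N$ with $D+1\le N\le2(D+1)$. Claim 5 gives $E_p(R_1^H;k,D)\gtrsim1$. This ranker is defined on $N(k+1)$ copies of the cube on each side.

Put $\ell=\lceil(N(k+1))^{1/d}\rceil$, and identify the copies with distinct cells of the grid of side $1/\ell$ in $[0,1]^d$. Let $R=\ell^{-s}R_1^H$ on products of these cells, and $R=0$ elsewhere.

Each block of $R$ is a translate of $\ell^{-s}K(\ell\,\cdot)$ times a number of modulus at most one. This rescaling preserves the difference bound defining $\mathcal C^s$, and an $m$th difference involves at most $m+1$ blocks. So $c'R\in\mathcal C^s$ for some $c'>0$ independent of $D$.

Finally, the chosen cells cover at least a $2^{-d}$ fraction of the cube. Models and corrections for $R$ restrict on them to models and corrections for $R_1^H$. Therefore
$$E_p(R;k,D)\ge2^{-2d/p}\,\ell^{-s}E_p(R_1^H;k,D)\gtrsim(D+1)^{-s/d}.\qquad∎$$
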